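# On Summing the Perturbation Series of the Stochastic Optimal Feedback Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon control of a control-affine system with quadratic control cost and nondegenerate additive noise of amplitude $\epsilon$. The optimal cost has a series in $\epsilon^2$ whose coefficients can be computed along one noise-free trajectory, but which may diverge for every $\epsilon>0$. We ask whether this series nevertheless determines the optimal feedback. Suppose that the deterministic cost-to-go is globally smooth, with uniform derivative bounds. For small $\epsilon$, we show that the stochastic correction is exactly the Laplace transform of an $\epsilon$-independent kernel that solves a nonlinear wave equation. The kernel up to $s$ depends only on the data near the tube reachable with disturbance energy $s$. If the derivative bounds are of analytic type, the series is Borel summable. In that case, for $\epsilon$ in any bounded range, a linear combination of $N\ge 2/\epsilon^2$ coefficients gives the optimal feedback with error $O(\exp(-c\,\epsilon^{-2}\log^2(N\epsilon^2)))$. Up to the constants, no method using the same local data has a better worst-case rate. An example shows that global smoothness cannot be dropped.

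## I. INTRODUCTION

This paper concerns the system
$$dx=(f(x)+g(x)u)\,dt+\epsilon\,dw,\qquad x\in\mathbb R^n, \tag{1}$$
where $w$ is a standard Wiener process. The cost from time $t$ is $\mathbb E[\int_t^T(l(x)+\frac12u^{\mathsf T}Ru)\,d\tau+c_T(x_T)]$. Let $J(t,x)$ be the optimal cost-to-go and $\phi(t,x)$ its noise-free counterpart.

In regions of strong regularity of $\phi$, Fleming [2] and Fleming and Souganidis [3] obtained asymptotic expansions of the form
$$J\sim\phi+\epsilon^2J^1+\epsilon^4J^2+\cdots. \tag{2}$$
The first terms explain why the deterministic law, implemented by shrinking-horizon Model Predictive Control (MPC), loses only $O(\epsilon^4)$ [1], [4]. Recent work gives the sharp size of $J-\phi$ without smoothness, for uniformly convex Hamiltonians [5]. These results concern the limit $\epsilon\to0$. They do not recover $J$ at a fixed noise level.

Gul Mohamed, Chakravorty, Goyal and Wang [1] identify an obstacle to doing so. The Taylor coefficients of $\phi$ along the nominal (noise-free optimal) trajectory obey a triangular system, which they call a *perturbation structure*. With noise, the coefficient of order $j$ is driven by those of orders $j+1$ and $j+2$, so the system does not close. They infer that the stochastic law has no accurate local, or tube, solution. The power series method of [6] avoids this coupling by requiring the noise to vanish at the operating point.

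Each coefficient in (2), however, is computable along the nominal trajectory. This raises a question. *At a fixed noise level, do the vectors $\nabla J^k(t,x)$ determine the optimal control at $(t,x)$, and how well do the first $N$ of them determine it?*

**Contributions:** We assume, as in [1], that $\phi$ is globally smooth, and we add uniform bounds on derivatives of all orders.

1. For small noise, $J-\phi$ is exactly the Laplace transform of a solution of a nonlinear wave equation (Theorem 1).
2. The Laplace variable is a disturbance energy, and higher energies do not affect lower ones (Theorem 2). This gives the stochastic problem a perturbation structure and a tube solution.
3. If the derivative bounds are of analytic type, (2) is Borel summable and its coefficients recover the optimal law at every noise level (Theorem 3). The rate of recovery is optimal up to constants (Theorem 4).

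Borel summability is known for the anharmonic oscillator [7], the heat equation [8], and heat kernels and partition functions of certain Schrödinger operators [9]. The closest idea is that of Serone, Spada and Villadoro [10], who relate summability of integrals and path integrals to the existence of a single real critical point. Such linear results bear on (1) through the Hopf–Cole transform, which requires $gR^{-1}g^{\mathsf T}$ to be a constant multiple of the identity. Here this matrix may be state dependent and singular. For nonlinear equations there are summability results in time or space variables [11], [12], and for other classes of singular perturbations [13]. We know of none for the small-noise series of a general Hamilton–Jacobi–Bellman (HJB) equation. We use a variant of the Nevanlinna–Sokal theorem [14] and conformal mapping of the Borel plane [15].

Section II sets up the problem and outlines the argument. Section III derives the exact representation, and Section IV recovers the feedback law. Section V gives examples and lower bounds. The longer proofs are in the Appendix.

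## II. PRELIMINARIES

### A. Problem Formulation

Controls are progressively measurable with $\mathbb E\int|u|^2<\infty$. Any positive definite noise covariance reduces to the identity by a linear change of state. Put
$$\nu=\epsilon^2,\qquad A=gR^{-1}g^{\mathsf T},\qquad A[p,q]=p^{\mathsf T}Aq.$$
The HJB equation is
$$-\partial_tJ=l+f\cdot\nabla J-\tfrac12A[\nabla J,\nabla J]+\tfrac\nu2\Delta J,\qquad J(T,\cdot)=c_T. \tag{3}$$

**Assumption A1 (Data).** The functions $f,g,l,c_T$ are smooth and $R$ is positive definite. The functions $g,Dg,Df$ are bounded, and $l$ grows at most quadratically.

**Assumption A2 (Smooth deterministic problem).** For $\nu=0$, equation (3) has a smooth solution $\phi$ on $[0,T]\times\mathbb R^n$ whose gradient grows at most linearly. With
$$b=f-A\nabla\phi,\qquad h=\tfrac12\Delta\phi,$$
the functions $A,Db,h$ and each of their $x$-derivatives are bounded.

**Assumption A3 (Analytic bounds).** For some $L$ and every multi-index $\alpha$, the entries of $\partial_x^\alpha(A,Db,h)$ are bounded by $L^{1+|\alpha|}|\alpha|!$.

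Assumptions A1 and A2 are in force through Section IV. Assumption A3 is used only where stated. Proposition 3 checks all three for several classes of problems, including the scalar nonlinear test problem of [1].

Let $V$ be a classical solution of (3) whose gradient grows at most linearly. Itô's formula gives
$$\text{cost}(u)-V(t,x)=\tfrac12\,\mathbb E\int_t^T\big|R^{1/2}(u+R^{-1}g^{\mathsf T}\nabla V)\big|^2d\tau. \tag{4}$$
Thus, if $f-A\nabla V$ is Lipschitz in $x$, then $V=J$ and the optimal law is $u^*=-R^{-1}g^{\mathsf T}\nabla J$.

Write $J=\phi+\nu v$. Equation (3) becomes
$$-(\partial_t+b\cdot\nabla)v=h+\tfrac\nu2\big(\Delta v-A[\nabla v,\nabla v]\big),\qquad v(T,\cdot)=0. \tag{5}$$
The coefficients of (2) are defined by $J^0=\phi$ and, for $k\ge1$,
$$-(\partial_t+b\cdot\nabla)J^k=\tfrac12\Delta J^{k-1}-\tfrac12\sum_{i=1}^{k-1}A[\nabla J^i,\nabla J^{k-i}],\qquad J^k(T,\cdot)=0. \tag{6}$$

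Nominal trajectories solve $\dot{\bar x}=b(t,\bar x)$. Differentiating (6) along one of them gives a closed system of ODEs for the values $\partial^\alpha J^k(t,\bar x_t)$ with $2k+|\alpha|\le2N+1$. It is solved in order of increasing $k$, and for each $k$ in order of increasing $|\alpha|$. The case $k=0$ is the deterministic system of [1]. Consequently, $J^k(t,x)$ and $\nabla J^k(t,x)$ for $k\le N$ require only the derivatives of $f,g,l,c_T$ up to order $2N+1$ along the nominal trajectory from $(t,x)$.

### B. Heuristic Overview

An asymptotic series cannot detect a term such as $e^{-1/\nu}$. Such terms can be excluded by bounding all $\nu$-derivatives on the disc
$$D_\gamma=\{\nu\in\mathbb C:\ \operatorname{Re}(1/\nu)>\gamma\},$$
which is tangent to the imaginary axis at $0$. For complex $\nu$, equation (5) has no maximum principle and no control interpretation. On $D_\gamma$, however,
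$$|\nu|^2<\gamma^{-1}\operatorname{Re}\nu. \tag{7}$$
The dissipation has strength $\operatorname{Re}\nu$, while the nonlinearity enters an energy estimate with strength $|\nu|^2$. For large $\gamma$ the dissipation therefore dominates on the whole disc.

Inverting the Laplace transform replaces $1/\nu$ by a derivative $\partial_s$. The heat operator becomes a wave operator, and finite propagation speed gives the tube. Under A3 the kernel is analytic in a strip in the variable $\sqrt s$. Its first $N$ Taylor coefficients then determine it out to distance of order $\log N$, and the weight $e^{-s/\nu}$ makes the remainder of order $\exp(-c\log^2N/\nu)$.

## III. A PERTURBATION STRUCTURE FOR THE STOCHASTIC PROBLEM

### A. The HJB Equation at Complex Noise Levels

The following estimate is the main technical step.

**Proposition 1.** There are $\gamma\ge1$ and a solution $v$ of (5), holomorphic in $\nu\in D_\gamma$, such that every $\partial_\nu^k\partial_x^\alpha v$ is bounded on $[0,T]\times\mathbb R^n\times D_\gamma$. For real $\nu\in D_\gamma$ we have $J=\phi+\nu v$. As $\nu\to0$, $\partial_\nu^kv\to k!\,J^{k+1}$. Under A3,
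$$|\partial_\nu^k\partial_x^\alpha v|\le C^{1+p}\,p!,\qquad p=2k+|\alpha|, \tag{8}$$
where $\gamma$ and $C$ depend only on $n,T,L$.

Larger noise levels are reached by continuation along the real axis.

**Proposition 2.** Let $0<\nu_0<1/\gamma$ and $\bar\nu>\nu_0$. For some $\delta>0$, the functions $v=(J-\phi)/\nu$ and $\nabla v$ extend holomorphically to the complex $\delta$-neighborhood of $[\nu_0,\bar\nu]$. They are bounded there, uniformly in $(t,x)$. Under A3, $\delta$ and the bound depend only on $n,T,L,\nu_0,\bar\nu$.

### B. An Exact Representation of the Optimal Cost

Since $D_\gamma$ is convex, a function with bounded derivatives on it extends smoothly to $\nu=0$.

**Lemma 1.** Let $\gamma\ge1$, and let $F$ be holomorphic on $D_\gamma$ with $|F^{(k)}|\le M_k<\infty$ for all $k\ge0$.

(a) There is a unique $K\in C^\infty[0,\infty)$, with all derivatives $O(e^{2\gamma s})$, such that
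$$\nu F(\nu)=\int_0^\infty e^{-s/\nu}K(s)\,ds,\qquad \nu\in D_{2\gamma}.$$
The implied constants depend only on $\gamma$ and the $M_k$, and $K^{(k)}(0)=F^{(k)}(0)/k!$.

(b) Suppose $M_k\le L_1^{1+2k}(2k)!$. There are $\kappa,C>0$, depending only on $L_1$ and $\gamma$, such that $e^{-3\gamma s}K(s)$ is holomorphic and bounded in $\{|\operatorname{Im}\sqrt s|<\pi/(4\kappa)\}$, and
$$K(s)=e^{3\gamma s}\sum_{j\ge0}B_j\tanh^{2j}(\kappa\sqrt s),\qquad |B_j|\le C. \tag{9}$$

The Nevanlinna–Sokal theorem gives analyticity in a half-strip. The parabolic region in (b), which also occurs in [9], is what produces the optimal rate.

**Theorem 1 (Exact representation).** Under A1 and A2 there is a kernel $\mathcal K(t,x,s)$, independent of $\epsilon$, such that
$$J(t,x)=\phi(t,x)+\int_0^\infty e^{-s/\epsilon^2}\mathcal K(t,x,s)\,ds,\qquad 0<\epsilon^2<\frac1{2\gamma}. \tag{10}$$
It is smooth in $(x,s)$, each derivative being $O(e^{2\gamma s})$ uniformly in $(t,x)$. It satisfies $\partial_s^k\mathcal K|_{s=0}=J^{k+1}$, $\mathcal K|_{t=T}=0$, and
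$$2\,\partial_s(\partial_t+b\cdot\nabla)\mathcal K+\Delta\mathcal K=\partial_s\int_0^sA[\nabla\mathcal K(\sigma),\nabla\mathcal K(s-\sigma)]\,d\sigma. \tag{11}$$

*Proof:* Apply Lemma 1(a) to $F=v(t,x,\cdot)$. It also applies to the $x$-derivatives of $v$ and, by (5), to $\partial_tv$ locally in $x$. The inversion integral in the proof of the lemma may therefore be differentiated in $t$ and $x$.

With $W=\nu v$, equation (5) reads
$$\tfrac2\nu(\partial_t+b\cdot\nabla)W+2h+\Delta W=\tfrac1\nu A[\nabla W,\nabla W].$$
Dividing a Laplace transform by $\nu$ gives the transform of the $s$-derivative plus the value at $s=0$. On the left, this value is $2(\partial_t+b\cdot\nabla)J^1=-2h$. On the right, the product is the transform of a convolution, which vanishes at $s=0$. Uniqueness of the Laplace transform gives (11). ∎

**Remark 1.** The left side of (11) is a wave operator in $(t,s,x)$, with data on the characteristic surfaces $s=0$ and $t=T$. The same lift is familiar for the linear Schrödinger equation [16]. The right side involves only $\sigma\le s$.

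### C. Dependence on a Tube

Let $\mathcal T_S(t,x)$ be the set of points $(\tau,y_\tau)$, $t\le\tau\le T$, on the trajectories
$$\dot y=b(\tau,y)+d_\tau,\qquad y_t=x,\qquad \tfrac12\int_t^T|d_\tau|^2d\tau\le S.$$
This is the reachable tube of the deterministic closed loop under disturbances of energy at most $S$. It is compact.

**Theorem 2 (Tube dependence).** Let two problems with the same $R$ and $T$ satisfy A1 and A2. Suppose their data $f,g,l,c_T$ agree on an open set $O\subset\mathbb R^n$ that contains every state in the tube $\mathcal T_S(t,x)$ of the first problem. Then their kernels, and the gradients of their kernels, agree at $(t,x,s)$ for $0\le s\le S$.

*Proof:* Let $U$ be the set of points whose nominal trajectory in the first problem stays in $O$. It is relatively open. It contains $\mathcal T_S$, since a disturbance may be switched off at any time. It also contains the tubes of slightly larger energy and those from nearby initial states. Hence we may assume $S>0$, and it suffices to compare the kernels.

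Take a nominal trajectory in $U$, and the nominal trajectory of the second problem with the same endpoint. With their costates, they solve the same Minimum Principle equations from the same terminal values, so they coincide. Thus $\nabla\phi$, $b$ and $h$ agree on $U$.

For small real $\nu$, the difference $e=v_1-v_2$ vanishes at $T$ and satisfies
$$\partial_te+(b+\nu\beta)\cdot\nabla e+\tfrac\nu2\Delta e=0\quad\text{on }U,\qquad \beta=-\tfrac12A\nabla(v_1+v_2).$$
Here $A$ and $b$ belong to the first problem. By Proposition 1, $e$, $\beta$ and $D\beta$ are bounded uniformly in $\nu$. Let $dY=(b+\nu\beta)d\tau+\epsilon\,dw$ with $Y_t=x$. Itô's formula gives
$$|e(t,x)|\le C\,\mathbb P\{(\tau,Y_\tau)\text{ leaves }U\}.$$
By Gronwall's inequality, for small $\nu$ an exit forces $\epsilon(w-w_t)$ to lie at least a fixed uniform distance from all paths of energy at most $S$. Schilder's theorem [17, Ch. 3] bounds the probability of this by $O(e^{-S'/\nu})$ for every $S'<S$.

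Put $k(s)=(\mathcal K_1-\mathcal K_2)(t,x,s)$ and $\Phi(z)=\int_0^{S'}e^{z(S'-s)}k(s)\,ds$. By (10) and the last bound, $\Phi$ is bounded on the positive axis. It is also entire, of exponential type, and bounded for $\operatorname{Re}z\le0$. The Phragmén–Lindelöf principle in the two right quadrants and Liouville's theorem make $\Phi$ constant. Letting $z\to-\infty$ gives $\Phi=0$. So $k=0$ on $[0,S']$, and by continuity on $[0,S]$. ∎

**Remark 2 (A tube solution).** Cut the integral in (10) at $s=S$. The result uses only data near $\mathcal T_S$. For all $\epsilon^2\le1/(4\gamma)$ at once, it gives $J$ and $\nabla J$ with error at most $C\epsilon^2e^{2\gamma S}e^{-S/\epsilon^2}$. No analyticity is needed.

## IV. RECOVERY OF THE FEEDBACK LAW FROM THE NOMINAL TRAJECTORY

Under A3, the nominal trajectory alone suffices. Consider the following procedure, in which only the last step involves $\epsilon$.

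> **Algorithm 1: Resummed perturbation feedback**
>
> *Given:* the current $(t,x)$, an order $N$, and the weights $\omega_{N,k}(\epsilon)$ of Theorem 3.
>
> 1. Solve the noise-free open-loop problem from $(t,x)$.
> 2. Along its solution, integrate the ODEs for $\partial^\alpha J^k$ with $2k+|\alpha|\le2N+1$.
> 3. Apply $u_N=-R^{-1}g^{\mathsf T}\nabla J_N$, where $J_N=\phi+\sum_{k=1}^N\omega_{N,k}(\epsilon)J^k$.

**Theorem 3 (Summation at every noise level).** Assume A1–A3.

(a) The series $\sum_kJ^{k+1}s^k/k!$ converges near $s=0$ and continues analytically along $[0,\infty)$ to $\mathcal K$. Hence $J$ is the Borel sum of (2) for $\epsilon^2<1/(2\gamma)$.

(b) Fix any $\bar\epsilon>0$. There are constants $c,C>0$ and real weight functions $\omega_{N,k}$, depending only on $n,T,L,\bar\epsilon$, such that
$$|J-J_N|+|\nabla J-\nabla J_N|\le C\exp\!\Big(-\frac c{\epsilon^2}\log^2(N\epsilon^2)\Big) \tag{12}$$
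on $[0,T]\times\mathbb R^n$, whenever $0<\epsilon\le\bar\epsilon$ and $N\epsilon^2\ge2$.

*Proof:* By (8), Lemma 1(b) applies to $v$ and to each $\partial_iv$, with common constants. This proves (a). We prove (b) for $J$. The same argument, with the same weights, applies to $\partial_iJ$.

*Small noise.* Inserting (9) into the Laplace integral gives, for $\operatorname{Re}(1/\nu)\ge6\gamma$,
$$\nu v=\sum_{j\ge0}B_j(t,x)\Psi_j(\nu),\qquad \Psi_j(\nu)=\int_0^\infty e^{-(1/\nu-3\gamma)s}\tanh^{2j}(\kappa\sqrt s)\,ds. \tag{13}$$
Here $B_j$ is the coefficient of $\zeta^{2j}$ in $e^{-3\gamma s}\sum_kJ^{k+1}s^k/k!$ after the substitution $s=\kappa^{-2}\operatorname{artanh}^2\zeta$. It is therefore a fixed linear combination of $J^1,\dots,J^{j+1}$. Let $W_N$ be the sum of the terms of (13) with $j<N$.

For real $\nu\le1/(6\gamma)$, take $J_N=\phi+W_N$. We have $\sum_{j\ge N}\tanh^{2j}y=\tanh^{2N}y\,\cosh^2y$ and $\cosh^2(\kappa\sqrt s)\le Ce^{s/4}$. Thus
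$$|\nu v-W_N|\le C\int_0^\infty e^{-s/(4\nu)}\tanh^{2N}(\kappa\sqrt s)\,ds. \tag{14}$$
Put $\ell=\log(N\nu)$, and note that $\tanh y\le\exp(-2e^{-2y})$. Where $\kappa\sqrt s\le\ell/4$,
$$\tanh^{2N}(\kappa\sqrt s)\le\exp(-4e^{\ell/2}/\nu)\le\exp(-\ell^2/(2\nu)).$$
The rest of the integral is at most $4\nu\exp(-\ell^2/(64\kappa^2\nu))$. This proves (12) for these $\nu$.

*Larger noise.* Let $\nu_0=1/(12\gamma)$ and $\bar\nu=\bar\epsilon^2$, and suppose $\bar\nu>1/(6\gamma)$. On the disc $|\nu-\nu_0|\le\nu_0/2$ we have $\operatorname{Re}(1/\nu)\ge8\gamma$, so $|\Psi_j(\nu)|\le\Psi_j(1/(8\gamma))$. The preceding estimate gives
$$|\nu v-W_N|\le\eta_N:=Ce^{-c_1\log^2N}\quad\text{on this disc}.$$

Let $\psi$ map the unit disc conformally onto the neighborhood in Proposition 2, with $\psi(0)=\nu_0$ and $\psi'(0)>0$. Choose $r,\theta<1$ such that $|\psi(z)-\nu_0|\le\nu_0/2$ for $|z|\le r$, and $|\psi^{-1}|\le\theta$ on $[\nu_0,\bar\nu]$. By Cauchy's estimates, the Taylor coefficients of $(\nu v)\circ\psi$ are bounded. The $j$th one differs from that of $W_N\circ\psi$ by at most $\eta_Nr^{-j}$.

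For $1/(6\gamma)<\nu\le\bar\nu$, let $J_N-\phi$ be the Taylor polynomial of $W_N\circ\psi$ of degree $d$, evaluated at $\psi^{-1}(\nu)$. This is again a fixed real linear combination of $J^1,\dots,J^N$. Its error is at most $C(\eta_Nr^{-d}+\theta^d)$. Taking $d=\lfloor c_1\log^2N/(2\log(1/r))\rfloor$ bounds the error by $Ce^{-c_2\log^2N}$. In this range $\nu^{-1}\log^2(N\nu)\le C(1+\log^2N)$, so (12) follows. ∎

**Corollary 1.** Under the hypotheses of Theorem 3(b), the feedback $u_N$ costs at most $J+C\exp(-2c\,\epsilon^{-2}\log^2(N\epsilon^2))$.

*Proof:* Each $J^k$ with $k\ge1$ has bounded derivatives, so the closed-loop drift is Lipschitz. Apply (4) and (12). ∎

**Stochastic MPC.** The deterministic law is Algorithm 1 with no correction terms. The corrections use the same nominal trajectory and remove the $O(\epsilon^4)$ loss entirely as $N\to\infty$. For small noise, the convergent series (13) has the property emphasized in [1]: adding a term changes none of the earlier ones.

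**Size of the computation.** Step 2 has $O(N^{n+1})$ unknowns. For fixed $n$ and $\epsilon$, accuracy $\eta$ requires $N=\exp(O(\sqrt{\log(1/\eta)}))$, which grows more slowly than any power of $1/\eta$. This count assumes exact arithmetic and does not remove the curse of dimensionality.

## V. EXAMPLES AND LOWER BOUNDS

Several examples use the *scalar integrator*, $n=1$, $f=l=0$, $g=R=T=1$, with a smooth Lipschitz terminal cost. For it, the Hopf–Cole formula reads
$$e^{-J(0,x)/\nu}=\frac1{\sqrt{2\pi\nu}}\int e^{-(c_T(y)+(y-x)^2/2)/\nu}\,dy. \tag{15}$$

### A. Problems Covered by the Assumptions

**Proposition 3.** Assumptions A1–A3 hold in each of the following cases.

(a) The data $f,g,l,c_T$ extend to bounded holomorphic functions on a strip around $\mathbb R^n$, and the deterministic HJB equation has a smooth solution with bounded Hessian.

(b) The test problem of [1]: $n=1$, $f=-\cos x$, $g=R=1$, $l=qx^2/2$, $c_T=q_Tx^2/2$, for any horizon and any $q,q_T\ge1$.

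(c) The scalar integrator, when $c_T$ is holomorphic with $|c_T''|\le\frac12$ on $|\operatorname{Im}x|<\frac12$. Here one may take $L=4$.

### B. Divergence and Optimality of the Rate

**Proposition 4.** There is a problem satisfying A1–A3 whose series (2) at $(0,0)$ diverges for every $\epsilon>0$.

*Proof:* In the scalar integrator, define $c_T(y)=(r^2-y^2)/2$, where $y=r+\delta\arctan r$. For small $\delta>0$, the contraction principle makes $r(y)$ holomorphic on $|\operatorname{Im}y|<2/3$, with $|\operatorname{Im}r|<3/4$. On that strip,
$$c_T'=-\delta\arctan r-\frac{\delta r}{1+r^2+\delta}=O(\delta),$$
so Proposition 3(c) applies. Changing variables in (15) gives, for a standard normal $Z$,
$$e^{-J(0,0)/\nu}=1+\delta\,\mathbb E\frac1{1+\nu Z^2}\sim1+\delta\sum_{k\ge0}(-1)^k(2k-1)!!\,\nu^k.$$
Since $\phi(0,0)=0$, convergence of (2) would give this series a positive radius of convergence. Its radius is zero. ∎

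**Theorem 4 (The rate is optimal).** Let $N\epsilon^2\ge2$. Consider any rule, linear or not, that computes a control from $\epsilon$ and the derivatives of the data up to order $2N+1$ along the nominal trajectory. On some problem satisfying A1–A3 with $n=T=1$ and $L=4$, its output at $(0,0)$ differs from $u^*(0,0)$ by at least
$$\frac1{256\,\epsilon}\exp\!\Big(-\frac{22}{\epsilon^2}\log^2(N\epsilon^2)\Big).$$

*Proof:* Take the two scalar integrators with $c_T=\pm\delta\tanh^jx$, where $j=2N+3$ and $\delta=1/64$. Since $|\tanh x|\le1$ for $|\operatorname{Im}x|\le\pi/4$, Cauchy's estimate shows that Proposition 3(c) applies. In both problems the nominal trajectory from $(0,0)$ is zero, and $c_T$ vanishes there through order $2N+2$. The rule therefore returns the same control for both.

Let $Y=\epsilon Z$. By (15), the two optimal controls are $\mp a$, where
$$a=\frac{\mathbb E[Y\sinh(\delta\tanh^jY/\nu)]}{\mathbb E[\cosh(\delta\tanh^jY/\nu)]}.$$
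The denominator is at most $\mathbb Ee^{Z^2/4}=\sqrt2$.

Put $\ell=\log(N\nu)\ge\log2$. For $y\ge\ell$ we have $\tanh y\ge\exp(-4e^{-2y})$ and $e^{-2y}\le1/(2N\nu)$. As $j\le5N$, this gives $\tanh^jy\ge e^{-10/\nu}$. The numerator is therefore at least
$$\frac\delta\nu e^{-10/\nu}\,\mathbb E[Y;\,Y\ge\ell]=\frac{\delta}{\sqrt{2\pi\nu}}\,e^{-(10+\ell^2/2)/\nu}.$$
Finally, $10+\ell^2/2\le22\ell^2$, and the rule errs by at least $a$ on one of the two problems. ∎

### C. The Role of Global Smoothness

The asymptotic series needs regularity only near the nominal trajectory. Exact summation needs more. As shown in [1], global smoothness makes every solution of the Minimum Principle optimal. For the scalar integrator, one non-optimal solution already destroys (10). The mechanism is the extra real critical point discussed in [10].

**Proposition 5.** Suppose that, in the scalar integrator, the Minimum Principle has a non-optimal solution from $(0,x)$. Then no kernel in $C^1[0,\infty)$ with exponentially bounded derivative satisfies (10) at $(0,x)$ for all small $\epsilon$.

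*Proof:* Put $E(y)=c_T(y)+(y-x)^2/2-\phi(0,x)$. The hypothesis says that $E$ has a critical value $s_1>0$. The image $\mu$ of Lebesgue measure under $E$ then satisfies $\mu([s_1-\eta,s_1+\eta])\ge c\sqrt\eta$ for small $\eta$.

Suppose such a kernel $K$ exists, and write $\mathcal L$ for the Laplace transform at $1/\nu$. Then $v=K(0)+\mathcal LK'$, so $e^{-v}=e^{-K(0)}(1+\mathcal LG)$. Here the convolution series $G=\sum_{j\ge1}(-K')^{*j}/j!$ is continuous and exponentially bounded. By (15), $\mathcal L\mu=\sqrt{2\pi\nu}\,e^{-v}$. Hence $\mu$ has the density
$$\sqrt2\,e^{-K(0)}\big(s^{-1/2}+s^{-1/2}*G\big).$$
This is bounded near $s_1$, a contradiction. ∎

For example, the proposition applies to $c_T=-10\cos x$ at $x=0$, although the data are analytic and the optimum is unique and nondegenerate.

## VI. CONCLUSION

The Taylor hierarchy of the stochastic HJB equation does not close. When the deterministic problem is uniformly smooth, however, the stochastic problem has a perturbation structure in the disturbance energy. Under analytic bounds, the coefficients computed along the nominal trajectory determine the optimal control at every noise level, at a rate that is optimal up to constants.

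Our constants depend on the dimension and the horizon, and we have not studied sensitivity to rounding errors. Constraints, degenerate noise, and the corrections needed when there are several extremals remain open.

## APPENDIX: DETAILED PROOFS

### Proof of Proposition 1

Replace $t$ by $T-t$, here and in the next proof. In both proofs $u$ denotes a generic function. Equation (5) becomes
$$\partial_tv=b\cdot\nabla v+\tfrac\nu2\Delta v+h-\tfrac\nu2A[\nabla v,\nabla v],\qquad v(0)=0. \tag{16}$$
Let $\mathcal C$ be the class of functions, holomorphic in $\nu\in D_\gamma$, whose $x$-derivatives of all orders are continuous and are bounded for $\nu$ in compact sets.

We use uniformly local Sobolev norms, as in [18]. Let $m=n+3$, $\chi(x)=(1+|x|^2)^{-n-1}$, and
$$\|u\|_y^2=\sum_{|\beta|\le m}\int|\partial^\beta u(x)|^2\chi(x-y)\,dx.$$
Sobolev embedding gives
$$|\partial^\beta u(y)|\le C\|u\|_y\qquad\text{for }|\beta|\le m/2+1. \tag{17}$$
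Set $a_p=\max_{|\alpha|=p}\sup_t\|\partial^\alpha(A,Db,h)\|_{C^m}$. The constants in (18)–(22) depend only on $n,T,a_0$.

*Step 1: Energy inequality.* Let $U\in\mathcal C$ solve $\partial_tU=b\cdot\nabla U+\frac\nu2\Delta U+G$. Let $\dot\xi=-b(t,\xi)$, and write $\chi$ for $\chi(x-\xi_t)$. In the derivative of $\int|U|^2\chi$, transport and the motion of the weight contribute
$$-\int|U|^2\big(\chi\operatorname{div}b+(b(t,x)-b(t,\xi_t))\cdot\nabla\chi\big)\le C\int|U|^2\chi.$$
Since $|\nabla\chi|\le C\chi$, diffusion contributes at most
$$-\operatorname{Re}\nu\int|\nabla U|^2\chi+C|\nu|\int|U||\nabla U|\chi\le-\frac{\operatorname{Re}\nu}2\int|\nabla U|^2\chi+\frac{C|\nu|^2}{\operatorname{Re}\nu}\int|U|^2\chi.$$
By (7), $|\nu|^2/\operatorname{Re}\nu\le1$. Apply the same calculation to $\partial^\beta U$ for $|\beta|\le m$. The commutators contain only derivatives of $b$ of positive order and derivatives of $U$ of order at most $m$. Thus
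$$\frac d{dt}\|U\|_{\xi_t}^2+\frac{\operatorname{Re}\nu}2\|\nabla U\|_{\xi_t}^2\le C\|U\|_{\xi_t}^2+2\|G\|_{\xi_t}\|U\|_{\xi_t}. \tag{18}$$
Every point $(t,y)$ lies on such a curve $\xi$.

*Step 2: The linear problem.* For $F\in\mathcal C$, the problem
$$\partial_tu=b\cdot\nabla u+\tfrac\nu2\Delta u+F,\qquad u(0)=0,$$
has a unique solution $u=\mathcal IF$ in $\mathcal C$. Uniqueness follows from (18).

For existence, multiply $b$ by a smooth cutoff at radius $\lambda\ge1$. Since $b$ grows at most linearly, the derivatives of positive order of the new drift are bounded uniformly in $\lambda$. The complex heat kernel and its gradient have $L^1$ norms $O(1)$ and $O(t^{-1/2})$, locally uniformly in $\operatorname{Re}\nu>0$. Duhamel iteration therefore solves the cutoff problem in $\mathcal C$. Step 1, with $m$ arbitrarily large, bounds all $x$-derivatives of this solution uniformly in $\lambda$. The Arzelà–Ascoli and Montel theorems give a solution as $\lambda\to\infty$.

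*Step 3: A linear estimate for all derivatives.* Call $p=2k+|\alpha|$ the level of $\partial_\nu^k\partial^\alpha$. For fixed $\nu$, define
$$[u]_p=\sup\Big\|e^{-\Lambda pt}\|\partial_\nu^k\partial^\alpha u\|_{\xi_t}\Big\|_{L^\infty(0,T)},\qquad \{u\}_p=\sup\Big\|e^{-\Lambda pt}\|\partial_\nu^k\partial^\alpha u\|_{\xi_t}\Big\|_{L^2(0,T)}.$$
The suprema are over the curves $\xi$ and the derivatives of level $p$. The constant $\Lambda$ is chosen below. Fix an integer $M$ and put
$$[u]=\sum_{p\le M}\frac{\rho^p}{p!}[u]_p,\qquad \{u\}=\sum_{p\le M}\frac{\rho^p}{p!}\{u\}_p,\qquad \mathcal N(u)=[u]+\sqrt{\operatorname{Re}\nu}\,\{\nabla u\}.$$
These are finite on $\mathcal C$. Choose $0<\rho\le1$ small enough that
$$\sum_{p\le M}a_p\rho^p/p!\le a_0+1. \tag{19}$$
Under A3, $\rho$ can be chosen independently of $M$.

We claim that, for large $\Lambda$,
$$\mathcal N(\mathcal IF)\le C\{F\}. \tag{20}$$
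Let $u=\mathcal IF$. The derivative $U=\partial_\nu^k\partial^\alpha u$ solves the equation of Step 1 with
$$G=\partial_\nu^k\partial^\alpha F+\frac k2\Delta\partial_\nu^{k-1}\partial^\alpha u+\sum_{0<\beta\le\alpha}\binom\alpha\beta\partial^\beta b\cdot\nabla\partial_\nu^k\partial^{\alpha-\beta}u.$$
Let $y_0,y_1,y_2$ be $e^{-\Lambda pt}$ times the $\|\cdot\|_{\xi_t}$ norms of $U,\nabla U,G$, respectively. Inequality (18) and Gronwall's lemma give
$$\|y_0\|_\infty^2+\Lambda p\|y_0\|_2^2+\operatorname{Re}\nu\,\|y_1\|_2^2\le C\|y_2\|_2\|y_0\|_2,$$
with $C$ independent of $\Lambda$ and $p$. Hence each of $\|y_0\|_\infty$, $\Lambda p\|y_0\|_2$ and $\sqrt{\operatorname{Re}\nu}\,\|y_1\|_2$ is at most $C\|y_2\|_2$. It follows that
$$[u]_p+\Lambda p\{u\}_p+\sqrt{\operatorname{Re}\nu}\,\{\nabla u\}_p\le C\Big(\{F\}_p+p\{u\}_p+\sum_{q=1}^p\binom pqa_{q-1}\{u\}_{p-q+1}\Big).$$
Multiply by $\rho^p/p!$ and sum over $p\le M$. With $r=p-q+1$,
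$$\frac{\rho^p}{p!}\binom pq=\frac{\rho^{q-1}}{q!}\cdot\frac{r\rho^r}{r!}.$$
By (19), the right side is at most $C\{F\}+C\sum_{r\le M}r\rho^r\{u\}_r/r!$. For $\Lambda$ large, depending only on $n,T,a_0$, the last sum is absorbed on the left. This proves (20).

*Step 4: The nonlinearity.* Let $P=A[\nabla u,\nabla\tilde u]$. When at most $m$ derivatives fall on a product of two gradients, one factor has order at most $m/2+1$ and can be bounded by (17). Thus, for a matrix function $B$,
$$\|B[\nabla U,\nabla\tilde U]\|_y\le C\|B\|_{C^m}\Big(\sup_z\|U\|_z\,\|\nabla\tilde U\|_y+\sup_z\|\tilde U\|_z\,\|\nabla U\|_y\Big).$$

Now apply Leibniz's rule to $\partial_\nu^k\partial^\alpha P$. The terms whose three factors receive levels $i,j,q$ have total weight at most $p!/(i!\,j!\,q!)$. Indeed, $(X^2+Y^2+Z^2)^k(X+Y+Z)^{|\alpha|}$ is dominated coefficientwise by $(X+Y+Z)^p$. Therefore
$$\frac{\{P\}_p}{p!}\le C\sum_{i+j+q=p}\frac{a_i}{i!}\cdot\frac{[u]_j\{\nabla\tilde u\}_q+[\tilde u]_j\{\nabla u\}_q}{j!\,q!}. \tag{21}$$

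We also have $\{\nu P\}_p\le|\nu|\{P\}_p+\frac p2\{P\}_{p-2}$, the last term being absent for $p<2$. Summing,
$$\{\nu P\}\le|\nu|\{P\}+\frac{\rho^2}2\sum_{p\le M-2}\frac{\rho^p}{(p+1)!}\{P\}_p.$$
By (7), (19) and (21), the first term is at most $C\gamma^{-1/2}\mathcal N(u)\mathcal N(\tilde u)$. In the second, use (21) together with $\{\nabla u\}_q\le C[u]_{q+1}$ and $(p+1)\,q!\ge(q+1)!$. This bounds it by $C\rho[u][\tilde u]$. Hence
$$\{\nu A[\nabla u,\nabla\tilde u]\}\le C(\gamma^{-1/2}+\rho)\,\mathcal N(u)\mathcal N(\tilde u). \tag{22}$$

*Step 5: Iteration.* Set $v_0=0$ and $v_{i+1}=\mathcal I(h-\frac\nu2A[\nabla v_i,\nabla v_i])$. By (19), $\{h\}\le C$. Take $\gamma$ large and decrease $\rho$ if needed, with thresholds depending only on $n,T,a_0$. Then (20) and (22) give $\mathcal N(v_i)\le C$ and $\mathcal N(v_{i+1}-v_i)\le C2^{-i}$, uniformly on $D_\gamma$.

Neither $\gamma$ nor the iterates depend on $M$. So the iterates converge uniformly, with all derivatives in $(x,\nu)$, to a solution of (16), and
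$$|\partial_\nu^k\partial^\alpha v|\le C\,p!\,(e^{\Lambda T}/\rho)^p,\qquad p\le M.$$
This gives the asserted boundedness, and it gives (8) under A3.

For real $\nu$ the iterates are real, and (4) shows that $\phi+\nu v=J$. Finally, all derivatives in $(x,\nu)$ have uniform limits as $\nu\to0$. Differentiating (5) in $\nu$ shows that the functions $\partial_\nu^kv|_{\nu=0}/k!$ satisfy the recursion (6) for $J^{k+1}$, whose solution is unique. ∎

### Proof of Proposition 2

*A priori bounds.* Let $\nu\in[\nu_0,\bar\nu]$, and let $v$ be a real solution of (16) with bounded $x$-derivatives of all orders. We bound these derivatives uniformly in $\nu$ by Bernstein's method. The maximum principle applies because the functions are bounded and the drifts are Lipschitz. It first gives $|v|\le T\sup|h|$.

Let $\mathcal P=\partial_t-(b-\nu A\nabla v)\cdot\nabla-\frac\nu2\Delta$. Since $A$ is positive semidefinite,
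$$\mathcal Pe^{-v}=-e^{-v}\big(h+\tfrac\nu2A[\nabla v,\nabla v]+\tfrac\nu2|\nabla v|^2\big)\le C-c|\nabla v|^2.$$
Also $|\mathcal P\partial_iv|\le C(1+|\nabla v|^2)$. For large $\lambda$ we get $\mathcal P(\pm\partial_iv+\lambda e^{-v})\le C$, which bounds $\nabla v$.

Next, $\mathcal P|\nabla v|^2\le C-\nu|D^2v|^2$ and $|\mathcal P\partial_{ij}v|\le C(1+|D^2v|^2)$. The same argument applied to $\pm\partial_{ij}v+\lambda|\nabla v|^2$ bounds $D^2v$. For $|\alpha|=j\ge3$, induction gives $|\mathcal P\partial^\alpha v|\le C_j(1+|D^jv|)$. The maximum principle and Gronwall's lemma then bound $D^jv$.

*Local extension.* Let $v_*$ be such a solution at $\nu_*\in[\nu_0,\bar\nu]$. Put
$$b_*=b-\nu_*A\nabla v_*,\qquad h_*=\tfrac12(\Delta v_*-A[\nabla v_*,\nabla v_*]).$$
Then $v_*+u$ solves (16) at $\nu$ if $u(0)=0$ and
$$\partial_tu=b_*\cdot\nabla u+\tfrac\nu2\Delta u+(\nu-\nu_*)\big(h_*-A[\nabla v_*,\nabla u]\big)-\tfrac\nu2A[\nabla u,\nabla u].$$

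Work on $|\nu-\nu_*|<\delta\le\nu_0/2$. There $\operatorname{Re}\nu\ge\nu_0/2$ and $|\nu|^2/\operatorname{Re}\nu$ is bounded. Use the norms of Step 3 with drift $b_*$ and with $x$-derivatives only. Choose $\rho$ so that (19) holds for $(A,Db_*,h_*,A\nabla v_*)$. The proofs of (20) and (21) are unchanged. They show that the iteration map $\Phi$ for this equation satisfies
$$\mathcal N(\Phi(0))\le C\delta,\qquad \mathcal N(\Phi(u)-\Phi(\tilde u))\le C\big(\delta+\mathcal N(u)+\mathcal N(\tilde u)\big)\mathcal N(u-\tilde u).$$
By the a priori bounds, $C$ is independent of $\nu_*$ and $M$. For a fixed small $\delta$, the iterates therefore converge to a holomorphic solution with all $x$-derivatives bounded.

Proposition 1 supplies a solution at $\nu_0$. Repeating the local extension covers $[\nu_0,\bar\nu]$. For real $\nu$, each local solution equals $(J-\phi)/\nu$ by (4). By the identity theorem, the local solutions agree on overlapping discs. ∎

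### Proof of Lemma 1

(a) Put $F_k=F^{(k)}(0)/k!$. Taylor's formula on $D_\gamma$ gives, for $\operatorname{Re}z>\gamma$ and $N\ge1$,
$$\frac{F(1/z)}z=\sum_{k<N}\frac{F_k}{z^{k+1}}+R_N(z),\qquad |R_N(z)|\le\frac{M_N}{N!\,|z|^{N+1}}.$$
Define
$$K(s)=\sum_{k<N}\frac{F_ks^k}{k!}+\frac1{2\pi i}\int_{\operatorname{Re}z=2\gamma}e^{zs}R_N(z)\,dz.$$
The integral is $C^{N-1}$ on $\mathbb R$, with derivatives $O(e^{2\gamma s})$. Moving the contour to the right shows that it vanishes for $s\le0$. By Fubini's theorem and Cauchy's formula, its Laplace transform is $R_N$. Uniqueness of Laplace transforms makes $K$ independent of $N$, which proves (a). The case $N=1$ gives
$$|K(s)|\le(M_0+M_1)e^{2\gamma s}. \tag{23}$$

(b) Two integrations by parts give
$$\frac d{d\nu}\Big(\frac1\nu\int_0^\infty e^{-s/\nu}K\,ds\Big)=\frac1\nu\int_0^\infty e^{-s/\nu}(sK')'\,ds.$$
So the kernel of $F'$ is $(sK')'$. This operator is a radial Laplacian: for $y\in\mathbb R^2$, the function $H_0(y)=K(|y|^2)$ satisfies $\Delta H_0=4(sK')'|_{s=|y|^2}$. Applying (23) to $F^{(j)}$ gives
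$$|\Delta^jH_0(y)|\le4^j(M_j+M_{j+1})e^{2\gamma|y|^2}\le L_2^{1+2j}(2j)!\,e^{2\gamma|y|^2},$$
where $L_2$ depends only on $L_1$. Consequently
$$H(y,y_3)=\sum_{j\ge0}\frac{(-1)^jy_3^{2j}}{(2j)!}\Delta^jH_0(y)$$
converges locally uniformly for $|y_3|<1/(2L_2)$, and $|H|\le Ce^{2\gamma|y|^2}$. The Laplacians of the partial sums tend to zero locally uniformly. By Weyl's lemma, $H$ is harmonic.

Interior estimates for harmonic functions, on balls of a fixed radius, now extend $K(r^2)=H(r,0,0)$ holomorphically to a strip $|\operatorname{Im}r|<d$. On it, $|K(r^2)|\le Ce^{3\gamma(\operatorname{Re}r)^2}$. Thus $e^{-3\gamma r^2}K(r^2)$ is even and bounded on the strip. With $\kappa=\pi/(4d)$, the odd map $\zeta=\tanh(\kappa r)$ sends the strip conformally onto the unit disc. Expanding in $\zeta$ and using Cauchy's estimates gives (9). ∎

### Proof of Proposition 3

Let $(X,P)(t,y)$ be the state and costate of the characteristic ending at $(y,\nabla c_T(y))$. In cases (a) and (b) we check two properties, uniformly in $t$:

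- On $\mathbb R^n$, the map $X(t,\cdot)$ is a diffeomorphism with bounded inverse Jacobian.
- The map $(X,P)(t,\cdot)$ extends holomorphically to a strip, with bounded Jacobian.

The inverse function theorem then extends $\nabla\phi=P\circ X^{-1}$ to complex balls of a fixed radius about real points, with bounded derivative. In (a) $\nabla\phi$ is bounded, and in (b) $A$ is constant. So $A,Db,h$ are bounded on these balls, and Cauchy's estimates give A3.

(a) By (4) with $\epsilon=0$, $\phi$ is the optimal deterministic cost, since its closed-loop drift is smooth with linear growth. Hence $\phi$ is bounded. Its Hessian is bounded, so $\nabla\phi$ and $Db$ are bounded too. The first property follows because $X$ is the flow of $b$. The characteristic vector field is bounded and holomorphic in a fixed complex neighborhood of the real characteristics. Gronwall's lemma gives the second property.

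(b) Here $P=-\cos X-\dot X$, and
$$\ddot X=qX-\tfrac12\sin2X,\qquad X(T)=y,\qquad \dot X(T)=-q_Ty-\cos y.$$
The variation $Z=\partial_yX$ satisfies $\ddot Z=(q-\cos2X)Z$, $Z(T)=1$ and $\dot Z(T)\le0$. Hence $1\le Z\le C$ on $[0,T]$. This gives the first property and shows that the characteristics define a smooth $\phi$. The right side of the ODE and the terminal velocity have bounded derivatives on a strip, so Gronwall's lemma gives the second property.

(c) For $|\operatorname{Im}x|<1/4$, the map $y\mapsto x-(1-t)c_T'(y)$ is a contraction of $\{|\operatorname{Im}y|\le2|\operatorname{Im}x|\}$. Its fixed point is holomorphic in $x$ and smooth in $t$, and $\phi_x=c_T'(y)$. Therefore
$$|\phi_{xx}|=\left|\frac{c_T''(y)}{1+(1-t)c_T''(y)}\right|\le1.$$
Cauchy's estimates give A3 with $L=4$. ∎
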